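# Toward Calibration-Free Digital Cytometry: A Rank-Based Algorithm and Error Bounds for Deconvolution under Unknown Gene Factors and Unknown Monotone Responses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Estimates of tumor-infiltrating immune cells (TIICs) depend on how bulk expression is calibrated against a reference matrix. Okereke, Bello and Onwukwe proposed a power-law response and left the choice of its parameters open. We show that, with two or more samples, the response need not be specified. In our model, each of $M$ genes has an unknown factor and each sample has an unknown increasing response curve. Noise acts multiplicatively before the curve, with an unknown gene-specific law shared by the samples. We assume a bounded dynamic range, limited dependence between genes, and uniform regularity of the factors and noise. Our estimator uses only within-sample ranks and solves polynomially many convex programs. For analytic noise laws, such as normal or Student laws on the log scale, and any reference matrix with $N$ cell types, it recovers log fold changes up to shifts and one common scale, with mean squared error $O(N\log^2M/M)$ for a fixed number of samples. This is minimax optimal up to the logarithms, and the remaining scale is exactly the exponent of a power law. If the reference rows are drawn from a law with density bounded below on some open set, two samples of different composition suffice to estimate the fractions themselves. For fixed numbers of cell types and samples, we determine their optimal error for large $M$ up to one logarithm.

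**Keywords:** digital cytometry; bulk RNA-seq; nonlinear regression; blind calibration; rank statistics; inverse problem; minimax estimation

## 1. Introduction

Radiotherapy changes the immune composition of a tumor, and that composition affects the response to treatment. The fractions of tumor-infiltrating immune cells (TIICs) in biopsies taken before and during treatment are therefore candidate biomarkers [1]. Because direct counting is costly, the fractions are often inferred by deconvolving bulk expression against reference profiles of pure cell types [2].

Widely used methods, such as CIBERSORTx [3] and EPIC [4], rest on a linear mixing model. Two departures from it are troublesome. First, the bulk and reference platforms capture each gene with different efficiencies. Second, the reported values may depend nonlinearly on abundance, in a way that varies between samples. Building on the hybrid-scale model of [5], Okereke, Bello and Onwukwe [1] discussed gene-specific factors and adopted the response $y\mapsto(\delta+y)^\theta$. They fitted it with a projected momentum method called AMLA. They set $\delta$ and $\theta$ by hand and named this as a main limitation. The underlying question is whether fractions can be recovered when neither the factors nor the response is known.

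Existing theory answers parts of this question. For a linear response, Xie and Wang [6] characterized identifiability under arbitrary gene factors. Their theorem requires at least as many samples as cell types, and their estimator additionally treats the factors as random and unrelated to expression. In blind sensor calibration [7], two generic noiseless samples are known to suffice when there are enough sensors, again for a linear response [8]. Post-nonlinear mixture models [9,10] address a different arrangement, with one curve per coordinate shared by many samples.

The closest statistical models are the fixed-effects transformation models of econometrics. For a linear index, Abrevaya [11] gave a rank estimator defined by a nonconvex criterion, and Botosaru, Muris and Pendakur [12] proved identification of the transformations. With unknown error laws, the latter result uses a regressor with full support. Ishihara [13] proved nonparametric identification in a broader model and developed estimation for parametric families. To our knowledge, this literature gives neither a finite-sample bound for arbitrary designs nor a convex procedure when both the curves and the error laws are unknown.

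The aim of this paper is to supply both for deconvolution. Under the range, noise and dependence assumptions of Section 2.2, we prove three results.

1. A rank-based estimator fits the log fold changes, up to shifts and a common scale, for every reference matrix. For analytic noise laws, its rate is parametric up to logarithms (Theorem 1).
2. This rate is nearly optimal. Moreover, arbitrary increasing curves create no ambiguity in the fractions beyond that created by power laws (Theorem 2).
3. For sufficiently varied random reference rows, the estimator recovers the fractions from two distinct samples. An explicit measure of the separation between samples governs both the upper and the lower bound (Theorem 3).

Proofs are in Appendix A.

## 2. Materials and Methods

### 2.1. Formulation of the Deconvolution Problem

There are $M\ge2$ genes, $N\ge2$ cell types and $n\ge2$ samples. The known nonnegative reference matrix $S\in\mathbb R^{M\times N}$ has rows $S_i$. Sample $k$ has unknown fractions $P_k$ in the probability simplex $\Sigma\subset\mathbb R^N$. We observe

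$$
b_{ik}=g_k\big(d_i\,(S_iP_k)\exp(e_{ik})\big).\tag{1}
$$

Here $d_i>0$ is an unknown gene factor, fixed or random, and $e_{ik}$ is noise. Each $g_k:(0,\infty)\to\mathbb R$ is unknown and strictly increasing, with no smoothness required. The curves include the power laws of [1], library-size scaling, logarithms and smooth saturation.

### 2.2. Assumptions

Call a class $\mathcal F$ of distribution functions **regular** if it is uniformly tight, its densities have a common upper bound, and they have a common positive lower bound on each bounded interval. Call it **analytic** if, in addition, its members extend holomorphically to a common strip around the real axis, with a common bound. Normal, logistic and fixed-degree Student laws with bounded location and log-scale form an analytic class, as do their mixtures.

Put $\xi_{ik}=\log d_i+e_{ik}$. Fix a known regular class $\mathcal F$ and a known $R\ge1$.

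**(H1) Dynamic range.** The fractions $P=(P_1,\dots,P_n)$ belong to

$$
\mathcal P=\{P\in\Sigma^n:e^{-R}\le S_iP_k\le e^R\text{ for all }i,k\}.
$$

**(H2) Noise laws.** There are unknown $F_1,\dots,F_M\in\mathcal F$ such that, for each $k$,

$$
\frac1M\sum_i\omega_{ik}^2\le\omega^2,\qquad \omega_{ik}=\sup_z|\Pr(\xi_{ik}\le z)-F_i(z)|.
$$

**(H3) Dependence.** The genes can be divided into $\chi$ groups so that, within each group, the vectors $(\xi_{i1},\dots,\xi_{in})$ are independent.

We call the model **exact** when $\omega=0$. If a fraction $p$ of the genes have arbitrary noise laws and the others follow the exact model, one can take $\omega^2=p$. Independent genes give $\chi=1$. Dependence across samples is unrestricted, and $d_i$ and $F_i$ may depend on $S$.

### 2.3. Specification of the Error Measures

Let $m_k(P)\in\mathbb R^M$ be the vector of log fold changes, with entries $m_{ik}(P)=\log(S_iP_k/S_iP_1)$. Write $\operatorname{avg}$ for an average over the indicated indices, and put $\operatorname{sd}(y)^2=\min_c\operatorname{avg}_i(y_i-c)^2$. For $\theta>0$, define

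$$
\rho_\theta(Q,P)=\max_{k\ge2}\operatorname{sd}\big(m_k(Q)-\theta m_k(P)\big).\tag{2}
$$

We measure errors in fractions by the Euclidean norm $|\cdot|$. Let $(k_1,k_2)$ be the lexicographically first pair of samples at maximal distance, and put

$$
\Delta=|P_{k_1}-P_{k_2}|,\qquad \Delta'=\max_k\min\{|P_k-P_{k_1}|,|P_k-P_{k_2}|\},\qquad \sigma(P)=\Delta^2+\Delta'.\tag{3}
$$

Thus $\sigma(P)>0$ unless all samples have the same composition.

### 2.4. The Rank-Based Algorithm

Write $m_{ik}=m_{ik}(P)$ and

$$
x_{ik}=\log S_iP_k,\qquad z_{ik}=x_{ik}+\xi_{ik},\qquad H_k(z)=\operatorname{avg}_iF_i(z-x_{ik}),\qquad u_k=H_k^{-1}.
$$

The normalized rank $r_{ik}=M^{-1}\#\{j:b_{jk}\le b_{ik}\}$ does not depend on $g_k$ and approximates $H_k(z_{ik})$. Matching the quantiles of gene $i$ in samples $1$ and $k$ gives the **transfer map**

$$
h^*_{ik}(t)=H_k(u_1(t)+m_{ik}).\tag{4}
$$

The value $r=h^*_{ik}(t)$ is the root of

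$$
S_i\big(e^{u_k(r)}P_1-e^{u_1(t)}P_k\big)=0.\tag{5}
$$

We treat the two products in (5) as free vector-valued functions. The equation is then linear in its unknowns, and all genes share them. This lets us learn the transfer maps even though each gene is observed only once per sample.

Several ingredients have precedents. Quantile matching is used in [14,13], and the threshold comparisons below come from [15,12]. The analysis of the iteration follows the pattern of the Isotron [16] and online gradient descent [17].

**Tuning.** The algorithm uses intervals $I=[\eta,1-\eta]\subset I'=[\eta',1-\eta']$ and constants $C_0,L,L'$. They depend only on $(\mathcal F,R)$ and are fixed in Appendix A. Let $\mathbb I$ and $\mathbb I'$ be grids of $M$ equally spaced points in $I$ and $I'$, including the endpoints. Choose a $J$-dimensional space $\mathcal U$ of functions on $I'$ as follows.

- For analytic $\mathcal F$, take the polynomials of degree less than $J=\lceil C_0\log M\rceil$.
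- Otherwise, take the continuous piecewise linear functions with $J=1+\lceil(M/(\chi N\log M))^{1/3}\rceil$ equally spaced knots.

**Step 1: Learn the transfer maps.** Let $\mathcal K$ be the polytope of arrays

$$
v_i(r,t)=S_i(X(r)-Y(t)),\qquad X,Y\in\mathcal U^N,\quad r\in\mathbb I',\ t\in\mathbb I,
$$

that satisfy

$$
|v_i(r,t)|\le L,\qquad |v_i(r,t)-v_i(r',t)|\le L|r-r'|,\qquad v_i(\eta',t)\le0\le v_i(1-\eta',t).\tag{6}
$$

Let $h_i^v(t)$ be the first $r\in\mathbb I'$ with $v_i(r,t)\ge0$. For each $k\ge2$, put

$$
Z_i(r,t)=\mathbf 1\{r_{ik}\le r\}-\mathbf 1\{r_{i1}\le t\}.
$$

Let $G(v)$ be the array with entry $M^{-2}Z_i(h_i^v(t),t)$ at each position $(i,h_i^v(t),t)$ and zero elsewhere. Starting from $v^0=v^1=0$, iterate

$$
w^j=v^j+\alpha_j(v^{j-1}-v^j),\qquad v^{j+1}=\wp_{\mathcal K}\big(w^j+MG(v^j)\big),\qquad 1\le j\le M^3.\tag{7}
$$

Here $\wp_{\mathcal K}$ is Euclidean projection and $\tfrac12\ge\alpha_0\ge\alpha_1\ge\dots\ge0$. This is the AMLA recursion of [1] with $-G$ in place of the gradient. Set $\hat h_{ik}(t)=\operatorname{avg}_{1\le j\le M^3}h_i^{v^j}(t)$.

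**Step 2: Turn the maps into shifts.** Minimize

$$
\max_{k\ge2}\ \operatorname{avg}_{i,\,t\in\mathbb I}\big(\phi_k(\hat h_{ik}(t))-\phi_1(t)-\mu_{ik}\big)^2.\tag{8}
$$

The variables are numbers $\mu_{ik}\in[-L,L]$ and continuous piecewise linear functions $\phi_1,\dots,\phi_n$ on $I'$. The functions have knots $\mathbb I'$, slopes in $[1/L,L]$ and value zero at $\eta'$. For a minimizer, put $\hat\mu_{ik}=\mu_{ik}-\operatorname{avg}_j\mu_{jk}$.

**Step 3: Fit the fractions.** For each of $M$ equally spaced values $\vartheta$ spanning $[1/L',L']$, minimize

$$
\max_{k\ge2}\ \operatorname{avg}_i\big(S_iQ_k-e^{\vartheta\hat\mu_{ik}}S_iQ_1\big)^2.\tag{9}
$$

The variables are nonnegative vectors $Q_k$ with $e^{-2R}\le|Q_k|_1\le e^{2R}$ and $e^{-R}|Q_k|_1\le S_iQ_k\le e^R|Q_k|_1$. Keep the solution with the smallest objective, and return $\hat P_k=Q_k/|Q_k|_1$.

The procedure solves $O(nM^3)$ second-order cone programs, each of size polynomial in $M,N,n$. The analysis takes these programs to be solved exactly.

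## 3. Results

### 3.1. An Error Bound for Every Reference Matrix

For $0<\beta<1/2$, put

$$
\varepsilon^2=\kappa+\frac{\chi\log(n/\beta)}M+\omega^2,\qquad
\kappa=\begin{cases}\chi N\log^2M/M,&\mathcal F\text{ analytic},\\ (\chi N\log M/M)^{2/3},&\text{otherwise}.\end{cases}\tag{10}
$$

**Theorem 1.** *There are constants $C,\Lambda\ge1$, depending only on $(\mathcal F,R)$, with the following property. For every $S$ and every model (1) satisfying (H1)–(H3), with probability at least $1-\beta$,*

$$
\min_{1/\Lambda\le\theta\le\Lambda}\rho_\theta(\hat P,P)\le C\varepsilon .
$$

No rank, conditioning or randomness assumption is made on $S$, and $N$ may grow with $M$.

### 3.2. Power Laws Are the Only Obstruction

A **Gaussian power-law model** is a model (1) with fixed factors, independent centered normal errors of a common variance, and curves $g_k(y)=e^{c_k}y^\theta$. Let $\mathcal F_0$ be the analytic class of normal laws with mean in $[-2R,2R]$ and standard deviation in $[1,2]$.

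**Theorem 2.**

*(a) Suppose two exact models with fractions $P,Q\in\mathcal P$ give each $b_{ik}$ the same distribution. Then $\rho_\theta(Q,P)=0$ for some $\theta>0$.*

*(b) For any $P,Q\in\mathcal P$ and $\theta>0$, there are Gaussian power-law models with these fractions whose Kullback–Leibler divergence is at most $\frac12nM\rho_\theta(Q,P)^2$. If $\frac12\le\theta\le1$, both are exact models for $\mathcal F_0$.*

*(c) For every $M\ge N$, there is a matrix $S$ such that every $\mathcal P$-valued estimator $\tilde P$ and every $\Lambda\ge1$ satisfy*

$$
\sup_{P\in\mathcal P}\mathbb E\inf_{\theta\ge1/\Lambda}\rho_\theta(\tilde P,P)^2\ge\frac{N}{768\Lambda^2M}.
$$

*This holds even with identity curves, unit factors and independent standard normal errors.*

By (a) and (b), two sets of fractions can be confused in the exact model if and only if they can be confused in Gaussian power-law models. By (c), Theorem 1 is minimax optimal up to logarithms for exact models with independent genes and any analytic class containing the standard normal law.

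### 3.3. Recovery of the Fractions

**Theorem 3.** *Suppose the $P_k$ are not all equal.*

*(a) Let the rows of $S$ be drawn independently from a law $\pi$ on $\Sigma$ that dominates a positive multiple of Lebesgue measure on some nonempty relatively open set. Assume (H1)–(H3) conditionally on $S$. With probability at least $1-2\beta$,*

$$
\max_k|\hat P_k-P_k|\le\frac{C\varepsilon}{\sigma(P)},
$$

*where $C$ depends only on $(\mathcal F,R,N,\pi)$.*

*(b) Let $S$ be any matrix with rows in $\Sigma$, and let $P\in\mathcal P$. There are $Q\in\mathcal P$ with $\sigma(P)/4\le\sigma(Q)\le\sigma(P)$ and two Gaussian power-law models, exact for $\mathcal F_0$, with fractions $P$ and $Q$, such that the following holds. Every estimator has, under one of the two models and with probability at least $1/4$, maximal error at least*

$$
c\min\Big\{\Delta,\frac1{\sigma(P)\sqrt{nM}}\Big\}.
$$

*Here $c>0$ depends only on $R$.*

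Normalizing the rows to lie in $\Sigma$ moves their totals into the factors $d_i$. Subject to (H1), the law $\pi$ may also put mass on pure marker genes.

## 4. Discussion

Consider exact models with independent genes, an analytic class containing $\mathcal F_0$, and fixed $N$, $n$ and $\pi$. Once $\Delta\sigma(P)\sqrt M\ge1$, Theorem 3 shows that the optimal error in the fractions is $1/(\sigma(P)\sqrt M)$, up to a factor of order $\log M$. Two biopsies give the order $1/(\Delta^2\sqrt M)$. A third, at distance comparable to $\Delta$ from both, improves this to $1/(\Delta\sqrt M)$.

The latter order is already imposed by the gene factors. If a translate $Q_k=P_k+y$ lies in $\mathcal P$, the bounded second derivative of the logarithm gives $\rho_1(Q,P)\le e^{2R}\Delta|y|$. By Theorem 2(b) with $\theta=1$, admissible translations of size $c/(\Delta\sqrt{nM})$ cannot be detected reliably even with linear curves. Thus, for interior $P$ with three comparably separated samples, not knowing the curves costs at most a logarithmic factor.

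The results have limitations. The constants may be large, because they involve lower bounds on the densities over windows that grow with $R$. Count noise and errors in $S$ are covered only through $\omega$. We do not know whether the exponent $2/3$ for merely regular classes is optimal. The iteration count was chosen to keep the proof short, and we report no experiments on tumor data.

## 5. Conclusions

Under (H1)–(H3), the nonlinear response in deconvolution need not be selected or even restricted to a parametric family. Within-sample ranks determine the log fold changes up to shifts and a power-law exponent, at a nearly parametric rate for analytic noise. For reference rows as in Theorem 3, two samples of different composition resolve the remaining ambiguity and yield the fractions themselves.

## Appendix A

Until Lemma 10, constants $c,C>0$ and those implicit in $O(\cdot)$ depend only on $(\mathcal F,R)$. They may change from line to line.

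Let $\mathcal H$ be the class of finite averages of functions $F(\cdot-x)$ with $F\in\mathcal F$ and $|x|\le R$. It contains every $H_k$. It is regular, and it is analytic if $\mathcal F$ is. Uniformly over $\mathcal H$, bounded intervals are mapped into compact subintervals of $(0,1)$, and the inverse functions are bounded and bi-Lipschitz on such subintervals.

Put $W=[-8R-1,8R+1]$. Choose $\eta>0$ so that $H(W)\subset I$ for all $H\in\mathcal H$. Then choose $0<\eta'<\eta$ so that

$$
\tilde H(H^{-1}(t)+y)\in[2\eta',1-2\eta']\qquad(H,\tilde H\in\mathcal H,\ t\in I,\ |y|\le2R).\tag{A1}
$$

Set $a=1/M$ in the analytic case and $a=1/J$ otherwise.

**Lemma 4** (Hoeffding's inequality with dependence; see [18]). *Under (H3), let $T_i$ be a function of $(\xi_{ik})_k$ with $|T_i|\le\ell_i$. For $\tau>0$, with probability at least $1-e^{-\tau}$,*

$$
\operatorname{avg}_i(T_i-\mathbb ET_i)\ge-\sqrt{(2\chi\tau/M)\operatorname{avg}_i\ell_i^2}.
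$$

**Proof.** Hölder's inequality across groups and Hoeffding's lemma within groups give $\mathbb E\exp(\lambda\sum_i(T_i-\mathbb ET_i))\le\exp(\chi\lambda^2\sum_i\ell_i^2/2)$. Apply Markov's inequality and optimize over $\lambda<0$. □

**Lemma 5.** *If $C_0$ is large enough, then for each $k$ there is a $C$-Lipschitz $U_k\in\mathcal U$ with $\sup_{I'}|U_k-e^{u_k}|\le Ca$.*

**Proof.** In the piecewise linear case, interpolate the Lipschitz function $e^{u_k}$.

In the analytic case, $H_k'\ge c$ on $u_k(I')$, and Cauchy's estimate bounds $H_k''$ on a smaller strip. Hence $|H_k'(z)-H_k'(z_0)|\le H_k'(z_0)/2$ on a disc of fixed radius around each $z_0\in u_k(I')$. On this disc $H_k$ is injective, and by Rouché's theorem its image contains a disc of fixed radius around $H_k(z_0)$. The local inverses agree with $u_k$ on the real axis, so they agree on overlaps.

Thus $e^{u_k}$ is holomorphic and bounded on a fixed complex neighborhood of $I'$. Its $j$th Chebyshev coefficient is therefore $O(e^{-cj})$ ([19], Theorem 8.1). Truncating the series after $J$ terms gives error $O(1/M)$. The derivative of the truncation is bounded by $C\sum_jj^2e^{-cj}$. □

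Since $\hat P\in\mathcal P$, we always have $\rho_1(\hat P,P)\le4R$. It therefore suffices to prove Theorem 1 when $\varepsilon$ is below a small constant, and we assume this in Lemmas 6–8. By the choice of $J$,

$$
M^{-1}+a^2+\chi NJM^{-1}\log M\le C\varepsilon^2.\tag{A2}
$$

For a given $k\ge2$, write $h_i^*=h^*_{ik}$ and $\|h\|^2=\operatorname{avg}_{i,\,t\in\mathbb I}h_i(t)^2$. Define the comparison array

$$
v_i^\circ(r,t)=S_i\big(U_k(r)P_1-U_1(t)P_k\big).
$$

**Lemma 6.** *If $L$ is large enough, then $v^\circ\in\mathcal K$. Moreover,*

$$
v_i^\circ(r,t)=\gamma_i(r,t)\,(r-h_i^*(t))+O(a),\qquad c\le\gamma_i(r,t)\le C.\tag{A3}
$$

**Proof.** By Lemma 5 and (4),

$$
v_i^\circ(r,t)=(S_iP_1)\big(e^{u_k(r)}-e^{u_k(h_i^*(t))}\big)+O(a).
$$

The function $e^{u_k}$ is increasing and bi-Lipschitz on $I'$, which gives (A3). Lemma 5 gives the first two conditions in (6). The third follows from (A1) and (A3), because $a$ is small. □

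**Lemma 7.** *With probability at least $1-\beta$, for all $k\ge2$ and all $v\in\mathcal K$,*

$$
\langle G(v),v^\circ\rangle\ge c\|h^v-h^*\|^2-C\varepsilon^2.
$$

**Proof.** Let $\hat H_k$ be the empirical distribution function of $z_{1k},\dots,z_{Mk}$. Then $r_{ik}=\hat H_k(z_{ik})$ and $|\mathbb E\hat H_k-H_k|\le\omega$. Apply Lemma 4, with both signs, at the points $u_k(j/M)$ for $1\le j<M$. A union bound and monotonicity show that, with probability at least $1-\beta/2$,

$$
|r_{ik}-H_k(z_{ik})|\le\zeta:=C\varepsilon\qquad\text{for all }i,k.\tag{A4}
$$

We may assume $\zeta\le\eta'/2$.

We next remove the dependence between genes caused by ranking. Let $s$ be the sign of the nonrandom number $v_i^\circ(r,t)$, and put

$$
\tilde Z_i(r,t)=\mathbf 1\{H_k(z_{ik})\le r-s\zeta\}-\mathbf 1\{H_1(z_{i1})\le t+s\zeta\}.
$$

This variable depends only on gene $i$. On the event (A4), we have $Z_iv_i^\circ\ge\tilde Z_iv_i^\circ$ at every $(r,t)$.

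By (4), $u_1(t)-x_{i1}=u_k(h_i^*(t))-x_{ik}$. Hence

$$
\mathbb E\tilde Z_i(r,t)=F_i(u_k(r)-x_{ik})-F_i(u_k(h_i^*(t))-x_{ik})+O(\zeta+\omega_{ik}+\omega_{i1}).
$$

By regularity, the difference on the right is $r-h_i^*(t)$ times a factor in $[c,C]$.

Fix a nonrandom array $h$ with values in $\mathbb I'$, and let

$$
T_i=\operatorname{avg}_t\tilde Z_i(h_i(t),t)\,v_i^\circ(h_i(t),t).
$$

Multiplying the expansion of $\mathbb E\tilde Z_i$ by (A3) and absorbing the cross terms gives

$$
\operatorname{avg}_i\mathbb ET_i\ge c\|h-h^*\|^2-C\varepsilon^2.\tag{A5}
$$

Also $|T_i|\le\ell_i:=\operatorname{avg}_t|v_i^\circ(h_i(t),t)|$, and (A3) gives $\operatorname{avg}_i\ell_i^2\le C(\|h-h^*\|^2+a^2)$.

The array $h^v$ is determined by the set of nonnegative entries of $v$. There are $M^3$ entries, and $v$ lies in a nonrandom linear space of dimension at most $2NJ$. The nonnegativity sets of a $d$-dimensional function space have VC dimension at most $d$ [20]. By Sauer's lemma [21], there are at most $(M^3+1)^{2NJ}$ arrays $h^v$.

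Apply Lemma 4 to each of these arrays and each $k$, with $\tau=\log(2n(M^3+1)^{2NJ}/\beta)$. By (A2), with probability at least $1-\beta/2$, all of them satisfy

$$
\operatorname{avg}_i(T_i-\mathbb ET_i)\ge-C\varepsilon(\|h-h^*\|+a).
$$

On (A4), $\langle G(v),v^\circ\rangle\ge\operatorname{avg}_iT_i$ for $h=h^v$. Combine these bounds with (A5) and absorb the cross term. □

**Lemma 8.** *On the event of Lemma 7, $\|\hat h_{\cdot k}-h^*_{\cdot k}\|\le C\varepsilon$ for every $k\ge2$.*

**Proof.** By (6) and the definition of $h^v$, we have $|v_i(h_i^v(t),t)|\le2L/M$. Therefore

$$
|\langle G(v),v\rangle|\le2L/M\qquad(v\in\mathcal K).\tag{A6}
$$

In the Euclidean norm on arrays, $|MG(v)|\le1$. Projection is nonexpansive, so $|v^{j+1}-v^j|\le\frac12|v^j-v^{j-1}|+1$. By induction, $|v^{j+1}-v^j|\le2$ and $|w^j-v^j|\le1$.

Put $D_j=|v^j-v^\circ|^2$. Nonexpansiveness and convexity give

$$
D_{j+1}\le(1-\alpha_j)D_j+\alpha_jD_{j-1}+2M\langle G(v^j),v^j-v^\circ\rangle+3.
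$$

Since $\alpha_j\le\alpha_{j-1}$,

$$
2M\langle G(v^j),v^\circ-v^j\rangle\le(D_j+\alpha_{j-1}D_{j-1})-(D_{j+1}+\alpha_jD_j)+3.
$$

Sum over $1\le j\le M^3$, using $D_0=D_1\le L^2M^3$ and (A6). This gives $\operatorname{avg}_j\langle G(v^j),v^\circ\rangle\le C/M$. Lemma 7 then yields $\operatorname{avg}_j\|h^{v^j}-h^*\|^2\le C\varepsilon^2$, and convexity completes the proof. □

The next lemma produces the single exponent. It is a stable form of Cauchy's functional equation for a finite set of shifts. The integral symmetry it uses goes back to Shapiro [22].

**Lemma 9.** *Let $|m_{ik}|\le2R$ and $\mu_{ik}\in\mathbb R$. Let $\psi_1$ be continuous and strictly increasing on $W$. For $k\ge2$, let $\psi_k$ be continuous on an interval containing every $W+m_{ik}$, and put*

$$
E_{ik}(z)=\psi_k(z+m_{ik})-\psi_1(z)-\mu_{ik}.
$$

*There is $\theta>0$, between the infimum and supremum of the difference quotients of $\psi_1$ on $W$, such that*

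$$
\operatorname{sd}(\mu_k-\theta m_k)^2\le2\operatorname{avg}_i\int_WE_{ik}^2\qquad\text{for every }k\ge2.
$$

**Proof.** For a triple $p=(i,j,k)$, put

$$
\lambda_p=m_{ik}-m_{jk},\qquad\nu_p=\mu_{ik}-\mu_{jk},\qquad\epsilon_p=\|E_{ik}\|_{L^2(W)}+\|E_{jk}\|_{L^2(W)}.
$$

The function $\psi_k$ cancels in the identity

$$
E_{ik}(z)-E_{jk}(z+\lambda_p)=\psi_1(z+\lambda_p)-\psi_1(z)-\nu_p.
$$

Let $\Psi(y)=\int_y^{y+1}\psi_1$. Integrating over $[y,y+1]$ gives

$$
|\Psi(y+\lambda_p)-\Psi(y)-\nu_p|\le\epsilon_p\qquad(|y|\le4R).\tag{A7}
$$

For triples $p,q$ with $\lambda_p\lambda_q\ne0$, define

$$
\Theta_{pq}=\frac1{\lambda_p\lambda_q}\int_0^{\lambda_q}\big(\Psi(y+\lambda_p)-\Psi(y)\big)\,dy.
$$

This is an average of difference quotients of $\psi_1$, and it is positive. If $\Phi'=\Psi$, the integral equals $\Phi(\lambda_p+\lambda_q)-\Phi(\lambda_p)-\Phi(\lambda_q)+\Phi(0)$. Hence $\Theta_{pq}=\Theta_{qp}$.

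Let $A_p=\{\theta:|\nu_p-\theta\lambda_p|\le\epsilon_p\}$. By (A7) and symmetry, $\Theta_{pq}\in A_p\cap A_q$. The intervals $A_p$ with $\lambda_p\ne0$, together with $[\min\Theta_{pq},\max\Theta_{pq}]$, therefore intersect pairwise. Finitely many pairwise intersecting intervals have a common point $\theta$. If every $\lambda_p$ is zero, take any difference quotient as $\theta$.

When $\lambda_p=0$, (A7) gives $A_p=\mathbb R$. Thus $|\nu_p-\theta\lambda_p|\le\epsilon_p$ for all $p$. The claim follows from $\operatorname{sd}(y)^2=\frac12\operatorname{avg}_{i,j}(y_i-y_j)^2$. □

**Proof of Theorem 1.** Work on the event of Lemma 7. In (8), take $\phi_k$ to interpolate $u_k-u_k(\eta')$, and take $\mu_{ik}=m_{ik}+u_1(\eta')-u_k(\eta')$. This choice is feasible for large $L$. By (4), its residuals are $O(|\hat h_{ik}(t)-h^*_{ik}(t)|+1/M)$. By Lemma 8, the minimum of (8) is at most $C\varepsilon^2$.

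Now let $(\phi,\mu)$ be the minimizer. The $\phi_k$ are $L$-Lipschitz, so Lemma 8 gives

$$
\operatorname{avg}_{i,\,t\in\mathbb I}\big(\phi_k(h^*_{ik}(t))-\phi_1(t)-\mu_{ik}\big)^2\le C\varepsilon^2.
$$

These residuals are $C$-Lipschitz in $t$, so the same bound holds with an integral over $I$ in place of the grid average. Put $\psi_k=\phi_k\circ H_k$ and substitute $t=H_1(z)$ for $z\in W$. Since $H_1'\ge c$ on $W$, we obtain $\operatorname{avg}_i\int_WE_{ik}^2\le C\varepsilon^2$.

Choose $L'$, after $L$, so that the difference quotients of $\psi_1$ on $W$ always lie in $[1/L',L']$. Lemma 9 gives $\theta_0$ in this interval with

$$
\operatorname{sd}(\hat\mu_k-\theta_0m_k)\le C\varepsilon\qquad(k\ge2).\tag{A8}
$$

In Step 3, take the grid value $\vartheta$ nearest to $1/\theta_0$, and take $Q_k=\exp(-\operatorname{avg}_im_{ik})P_k$. These vectors are feasible. All exponents are bounded, so (A8) shows that the objective (9) is at most $C\varepsilon^2$.

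The selected pair $(\hat\vartheta,Q)$ does at least as well. Both terms in each residual of (9) lie in $[c,C]$, so taking logarithms gives $\operatorname{sd}(m_k(\hat P)-\hat\vartheta\hat\mu_k)\le C\varepsilon$. With (A8), this proves the theorem for $\theta=\hat\vartheta\theta_0$ and $\Lambda=(L')^2$. □

**Proof of Theorem 2.** (a) The function $\Gamma_k(y)=\operatorname{avg}_i\Pr(b_{ik}\le y)$ is common to both models. Since $g_k$ is strictly increasing, $\Gamma_k(b_{ik})=H_k(z_{ik})$. The distribution function of this variable, $F_i(u_k(\cdot)-x_{ik})$, is therefore also common to both models. So is $h^*_{ik}(t)$, which is the unique solution $r$ of

$$
F_i(u_k(r)-x_{ik})=F_i(u_1(t)-x_{i1}).
$$

Mark the second model by tildes, and put $\psi_k=\tilde u_k\circ H_k$. Equation (4) in both models gives $\psi_k(z+m_{ik}(P))-\psi_1(z)=m_{ik}(Q)$. Apply Lemma 9 with $E_{ik}=0$.

(b) For $P$, take $g_k(y)=y^\theta$, $d_i=1$ and error variance $\theta^{-2}$. For $Q$, take $g_k(y)=e^{c_k}y$, $d_i=(S_iP_1)^\theta/(S_iQ_1)$ and error variance one. In both models the $\log b_{ik}$ are independent normal variables of unit variance. Their means differ by $m_{ik}(Q)-\theta m_{ik}(P)+c_k$. Choose $c_k$ to center these differences. The divergence is half the sum of their squares, which gives the bound. For $\frac12\le\theta\le1$, we have $|\log d_i|\le2R$ and $1\le1/\theta\le2$.

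(c) We use Assouad's method [23]. Let each row of $S$ be $N$ times a coordinate vector, with each cell type used $\lfloor M/N\rfloor$ or $\lceil M/N\rceil$ times. Let $P_k$ be uniform for $k\ne2$. Put $h=\frac18\sqrt{N/M}$. For signs $\tau_j$, $j\le\lfloor N/2\rfloor$, give types $2j-1$ and $2j$ the fractions $(1+h\tau_j)/N$ and $(1-h\tau_j)/N$ in $P_2$. Any remaining type has fraction $1/N$.

Changing one sign changes at most $4M/N$ means, each by $\lambda=\log\frac{1+h}{1-h}\in[2h,3h]$. The divergence is less than $1/2$. By Pinsker's inequality, under uniformly random signs, any guess of $\tau_j$ is wrong with probability at least $1/4$.

Guess $\tau_j$ by comparing the values of $m_2(\tilde P)$ on the two types. If the guess is wrong, the values of $m_2(\tilde P)-\theta m_2(P)$ on those types differ by at least $\theta\lambda$. For every $\theta\ge1/\Lambda$, this pair then contributes at least

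$$
\frac{\lfloor M/N\rfloor}M\cdot\frac{(\theta\lambda)^2}2\ge\frac{h^2}{N\Lambda^2}
$$

to the squared standard deviation. Summing over the $\lfloor N/2\rfloor\ge N/3$ pairs gives expected loss at least $h^2/(12\Lambda^2)$. □

**Lemma 10.** *Let $B\subset(0,\infty)^N$ be a closed ball of row vectors. Let $P,Q\in\Sigma^n$ and $\theta\in[1/\Lambda,\Lambda]$. Suppose that, for all $k,l$ and suitable constants $c_{kl}$, the function*

$$
f_{kl}(s)=\log\frac{sQ_k}{sQ_l}-\theta\log\frac{sP_k}{sP_l}-c_{kl}\tag{A9}
$$

*has $L^2(B)$ norm at most $\epsilon$. Then $\sigma(P)\max_k|Q_k-P_k|\le C\epsilon$, where $C$ depends only on $(B,\Lambda)$.*

**Proof.** Fix $k,l$, and write $f=f_{kl}$ and $A(s)=(sQ_k)(sQ_l)(sP_k)(sP_l)$. The vector field $V=A\nabla f$ is polynomial of degree at most three. Let $\|V\|$ be the norm of its coefficients. Fix a nonzero smooth function $\varphi\ge0$ supported in the interior of $B$. Equivalence of norms and integration by parts give

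$$
c\|V\|^2\le\int\varphi|V|^2=-\int f\operatorname{div}(\varphi AV)\le C\epsilon\|V\|.
$$

Thus $\|V\|\le C\epsilon$. Since $A\ge c$ on $B$, the derivatives of $f$ of orders one to three at the center $s_0$ are $O(\epsilon)$.

Put $p_k=P_k/(s_0P_k)$ and $q_k=Q_k/(s_0Q_k)$. This normalization is bi-Lipschitz on $\Sigma$. Regard vectors as linear forms, so that their products are polynomials. The Taylor terms of $f$ at $s_0$ give

$$
q_k^j-q_l^j=\theta(p_k^j-p_l^j)+O(\epsilon),\qquad j=1,2,3.\tag{A10}
$$

Let $u=p_k-p_l$ and $w=(p_k+p_l)/2$, and define $u',w'$ in the same way from $q_k,q_l$. The three differences of powers are $u$, $2uw$ and $3uw^2+u^3/4$. The three cases of (A10) therefore give, in turn,

$$
u'=\theta u+O(\epsilon),\qquad u(w'-w)=O(\epsilon),\qquad(\theta^3-\theta)u^3=O(\epsilon).
$$

The last step uses $u(w'^2-w^2)=u(w'-w)(w'+w)=O(\epsilon)$.

By compactness, the norm of a product of two or three linear forms is comparable to the product of their norms. With $\delta_k=q_k-p_k$, we obtain for all $k,l$

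$$
\delta_k-\delta_l=(\theta-1)(p_k-p_l)+O(\epsilon),\tag{A11}
$$

$$
|P_k-P_l|\,|\delta_k+\delta_l|\le C\epsilon,\qquad|\theta-1|\,|P_k-P_l|^3\le C\epsilon.\tag{A12}
$$

In particular, $|\theta-1|\Delta^3\le C\epsilon$. Let $k$ attain the maximum defining $\Delta'$. Applying the first bound in (A12) to $(k,k_1)$ and $(k,k_2)$ and subtracting gives $\Delta'|\delta_{k_1}-\delta_{k_2}|\le C\epsilon$. By (A11), $|\theta-1|\Delta\Delta'\le C\epsilon$.

Together these give $\sigma(P)|\theta-1|\Delta\le C\epsilon$. Hence (A11) yields $\sigma(P)|\delta_k-\delta_l|\le C\epsilon$ for all $k,l$. Since $\sigma(P)\le C\Delta$, (A12) also yields $\sigma(P)|\delta_{k_1}+\delta_{k_2}|\le C\epsilon$. The lemma follows from

$$
2\delta_k=(\delta_{k_1}+\delta_{k_2})+(\delta_k-\delta_{k_1})+(\delta_k-\delta_{k_2}).\qquad\square
$$

**Proof of Theorem 3.** (a) Choose a nonempty relatively open $O\subset\Sigma$, with closure in the relative interior, on which $\pi$ dominates a positive multiple of Lebesgue measure. Choose a closed ball $B$ in the cone over $O$.

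Consider all functions of the form (A9), with the four vectors in $\Sigma$, with $\theta\in[1/\Lambda,\Lambda]$, and with the constant bounded by $2R(1+\Lambda)$. On $O$, they are uniformly bounded and Lipschitz in these parameters.

For independent copies of a variable $T\in[0,1]$, the inequality $\mathbb Ee^{-T}\le e^{-\mathbb ET/2}$ gives

$$
\Pr\big(\operatorname{avg}_iT_i\le\tfrac12\mathbb ET-y\big)\le e^{-My}.
$$

Apply this to a fixed multiple of $f(S_i)^2\mathbf 1\{S_i\in O\}$, over a $1/M$-net of at most $(CM)^{4N+2}$ parameter values. With probability at least $1-\beta$, every function in the family satisfies

$$
\int_Of^2\,d\pi\le\frac2M\sum_{i:S_i\in O}f(S_i)^2+\frac{C\log(M/\beta)}M.
$$

Intersect this event with that of Theorem 1. Take $Q=\hat P$, take $\theta$ from that theorem, and let $c_{k1}$ be the mean of $m_k(\hat P)-\theta m_k(P)$. Then $\int_Of_{k1}^2\,d\pi\le C\varepsilon^2$. These functions are constant along rays, so $\|f_{k1}\|_{L^2(B)}\le C\varepsilon$. Lemma 10 applies with $f_{kl}=f_{k1}-f_{l1}$.

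(b) Here constants depend only on $R$. Put $w=(P_{k_1}+P_{k_2})/2$ and $Q_k=w+\theta(P_k-w)$, where $\frac12\le\theta\le1$. By convexity, $Q\in\mathcal P$. Also $\sigma(Q)=\theta^2\Delta^2+\theta\Delta'$ lies in $[\sigma(P)/4,\sigma(P)]$.

For a fixed gene $i$, let $y_k=S_i(P_k-w)/(S_iw)$ and $\psi(y)=\log(1+\theta y)-\theta\log(1+y)$. Then

$$
m_{ik}(Q)-\theta m_{ik}(P)=\psi(y_k)-\psi(y_1),\qquad\psi'(y)=\frac{\theta(1-\theta)y}{(1+\theta y)(1+y)}.
$$

We have $1+y_k\in[e^{-2R},e^{2R}]$. On this range, $\psi(y)=\theta(1-\theta)(y^2/2+O(|y|^3))$. Moreover, $|y_k|\le C\Delta$. Since $y_{k_2}=-y_{k_1}$,

$$
|y_k^2-y_{k_1}^2|=|y_k-y_{k_1}|\,|y_k-y_{k_2}|\le C\Delta\Delta'.
$$

It follows that $\rho_\theta(Q,P)\le C(1-\theta)\Delta\sigma(P)$.

Choose $1-\theta=c\min\{1,(\Delta\sigma(P)\sqrt{nM})^{-1}\}$ with $c$ small. By Theorem 2(b) and Pinsker's inequality, the two models have total variation distance at most $1/2$. On the other hand, $|Q_{k_1}-P_{k_1}|=(1-\theta)\Delta/2$. By the two-point argument [23], every estimator has error at least $(1-\theta)\Delta/4$ with probability at least $1/4$ under one of the models. □
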